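# Shallow Transformers Compute Metric Embeddings of Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how faithfully a finite metric space can be represented by univariate Gaussian mixtures under the transport metric of Delon and Desolneux. Kratsios, Debarnot and Dokmanić showed that a probabilistic transformer can $\alpha$-bi-Hölder embed any $n$-point dataset of metric capacity $2^k$ with distortion $O((k/(1-\alpha))^{1+\alpha})$, for $\frac12<\alpha<1$. We determine the optimal distortion to be $\Theta(k^\alpha/\sqrt{1-\alpha})$. It is attained by a transformer with one hidden layer and $O(k\log k)$ mixture components. No feature map does better unless its number of components grows with $n$. With $O(k/\theta)$ components we lose only a factor $k^\theta$, and $\Omega(k)$ components are necessary. The construction also proves the sharp Assouad conjecture of Naor and Ren for $\alpha\ge\frac12$, up to a factor $\log k$ in the dimension.

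## 1 Introduction

A feature map for metric data has three costs: the distortion of the distances, the size of each representation, and the size of the model that computes it. Kratsios, Debarnot and Dokmanić [11] proposed representing points by univariate Gaussian mixtures computed by *probabilistic transformers* (PTs), and bounded all three costs. In their main theorem, neither the distortion nor the number of components depends on the size of the dataset. They depend only on the Hölder exponent $\alpha$ and on the intrinsic dimension $k$, the logarithm of the metric capacity. We ask for the best guarantee of this kind.

### 1.1 Distortion Versus Dimension

Write $\varepsilon=1-\alpha$. The guarantee in [11] passes through Euclidean space, where the problem goes back to Assouad [3]. With no restriction on the dimension, distortion of order $k^\alpha/\sqrt\varepsilon$ is obtained by giving each scale its own orthogonal coordinates; see Lee, Mendel and Naor [13]. Naor and Neiman [16] made the dimension independent of $\varepsilon$. They obtained dimension $O(k/\theta)$ and distortion $O((k/\varepsilon)^{1+\theta})$.

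Distortion of order $\varepsilon^{-1/2}$ in bounded dimension was proved by Tao [21] for the Heisenberg group and by Ryoo [18] for Carnot groups. For doubling subsets of Hilbert space, Ryoo [19] recently obtained distortion $2^{O(k)}\varepsilon^{-1/2-\theta}$ in dimension $2^{O(k)}+O(k/\theta)$. Naor and Ren conjecture that distortion $O(k^\alpha/\sqrt\varepsilon)$ and dimension $O(k/\alpha)$ can always be achieved together ([17, Conjecture 14]; see also [19, Conjecture 3]).

Euclidean lower bounds do not automatically apply to mixtures, because transport spaces can be much richer than Hilbert space. For example, the square root of every finite metric embeds almost isometrically into the quadratic Wasserstein space over $\mathbb R^3$ [2].

### 1.2 Summary of Contributions

Our first theorem attains distortion $O(k^\alpha/\sqrt\varepsilon)$, with an absolute constant, using $O(k\log k)$ components. It also gives a trade-off down to $O(k)$ components.

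Our second theorem shows that this distortion is optimal, jointly in $k$ and $\varepsilon$, for mixtures with arbitrary weights and variances and any bounded number of components. The reason is a rigidity phenomenon: for $\alpha>\frac12$, a guarantee for $K$-component mixtures implies one for $\mathbb R^{2K}$ on rectifiably connected spaces.

## 2 Geometric Background

Throughout, $c$ and $C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

### 2.1 Mixed-Gaussian Optimal Transport

Let $\mathcal W_2$ be the quadratic Wasserstein distance. Associate to a mixture $\sum_i w_i\,\mathcal N(m_i,\sigma_i^2)$, with $\sigma_i\ge0$, the measure $\sum_iw_i\delta_{(m_i,\sigma_i)}$ on $\mathbb R^2$. The distance $\mathcal{MW}_2$ of [7] between two mixtures equals the $\mathcal W_2$ distance between the associated planar measures. When all variances vanish, it agrees with $\mathcal W_2$ on the line.

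### 2.2 Bi-Hölder Embeddings and Capacity

A map $f$ from $(X,d)$ to $(X',d')$ is an *$\alpha$-bi-Hölder embedding with distortion $D$* if, for some $s>0$,
$$s\,d(x,y)^\alpha\le d'(f(x),f(y))\le sD\,d(x,y)^\alpha\qquad(x,y\in X).$$

The *capacity* $\operatorname{cap}(X)$ is the largest number of disjoint open balls of radius $r/5$ inside an open ball of radius $r$. The *doubling constant* $\operatorname{dbl}(X)$ is the least number of open balls of radius $r/2$ that suffice to cover any open ball of radius $r$. We have
$$\operatorname{dbl}(X)\le\operatorname{cap}(X)\le\operatorname{dbl}(X)^4 .$$
For the first inequality, take a maximal $2r/5$-separated set in a ball of radius $4r/5$. For the second, cover a ball of radius $r$ by balls of radius $r/16$. Passing to a subset at most squares the doubling constant.

Below, $B(x,r)$ is a closed ball and an *$r$-net* is a maximal $r$-separated set. If $\operatorname{cap}(X)\le2^k$ and $R\ge r$, iterated doubling gives
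$$\#\big(Z\cap B(x,R)\big)\le(8R/r)^k\quad\text{for every $r$-separated }Z. \tag{1}$$

## 3 The Probabilistic Transformer Model

We use the model of [11]. Given landmarks $x_1,\dots,x_n$, a point $x$ is encoded as $u=(d(x,x_l))_{l\le n}$. A PT with $K$ components outputs
$$T(x)=\sum_{i=1}^K\operatorname{softmax}(w(u))_i\;\mathcal N\big(m_i(u),\sigma_i(u)^2\big),$$
where $w$ and the $K$ maps $(m_i,\sigma_i)$ are separate ReLU networks. Its depth (the number of affine layers) and width are the maxima over these networks. Its parameter count is their total number of nonzero weights and biases.

## 4 Main Results

Table 1 compares the guarantees. The depth in its first row also depends logarithmically on the aspect ratio of the dataset.

| Result | Distortion | Components | Depth | Width |
|---|---|---|---|---|
| [11] | $O((k/\varepsilon)^{1+\alpha})$ | $O(k)$ | $\tilde O(n^{3/2})$ | $O(n^2)$ |
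| Theorem 1 | $O(k^{\alpha+\theta}/\sqrt\varepsilon)$ | $O(k/\theta)$ | $2$ | $\max\{n,K\}$ |
| Theorem 1 | $O(k^{\alpha}/\sqrt\varepsilon)$ | $O(k\log k)$ | $2$ | $\max\{n,K\}$ |
| Theorem 3 | $\Omega(k^{\alpha}/\sqrt\varepsilon)$ | any bound independent of $n$ | any | any |

*Table 1: Embeddings of $n$ points of capacity $2^k$, where $\varepsilon=1-\alpha$ and $0<\theta\le1$.*

### 4.1 Embedding Guarantees for General Datasets

**Theorem 1 (Optimal Fractional Embeddings by Shallow Transformers).** *There is an absolute constant $C$ with the following property. Let $\mathcal X_n$ be a subset of $n\ge2$ points of a metric space, let $k\ge2$ be an integer with $\operatorname{cap}(\mathcal X_n)\le2^k$, and let $\frac12<\alpha<1$. For every integer $K\ge Ck$ there is a PT $T$ with $K$ components such that, for all $x,y\in\mathcal X_n$,*
$$d(x,y)^\alpha\le\mathcal W_2(T(x),T(y))=\mathcal{MW}_2(T(x),T(y))\le C\,k^{Ck/K}\,\frac{k^\alpha}{\sqrt{1-\alpha}}\;d(x,y)^\alpha .$$
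*It has depth $2$, width at most $\max\{n,K\}$, and at most $3nK$ parameters.*

### 4.2 Consequences for Smooth Geometric Priors

**Corollary 2 (Nonnegative Ricci Curvature).** *Let $\frac12<\alpha<1$. Every finite subset of a complete Riemannian manifold of dimension $m\ge2$ and nonnegative Ricci curvature is $\alpha$-bi-Hölder embedded by a PT of depth $2$, with $O(m\log m)$ components and distortion $O(m^\alpha/\sqrt{1-\alpha})$.*

Indeed, the Bishop–Gromov inequality bounds the doubling constant by $C^m$.

### 4.3 Limits of Gaussian Mixture Representations

**Theorem 3 (Matching Lower Bound).** *There are absolute constants $c,k_0>0$ with the following property. For all $k\ge k_0$, $\frac12<\alpha<1$ and $K\in\mathbb N$, there is a finite metric space of capacity at most $2^k$ for which every $\alpha$-bi-Hölder embedding into the univariate Gaussian mixtures with at most $K$ components, under $\mathcal{MW}_2$, has distortion at least*
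$$c\,\frac{k^\alpha}{\sqrt{1-\alpha}} .$$
*If $K\le ck$, the space can be chosen so that the distortion exceeds any prescribed number.*

## 5 Outline of the Proofs of Main Results

Theorem 1 rests on the following statement, proved in Appendix A.

**Proposition 4 (Euclidean Embedding).** *Let $X$ be finite with $\operatorname{cap}(X)\le2^k$, where $k\ge2$ is an integer. Let $\frac12\le\alpha<1$ and $K\ge Ck$. There is $F:X\to\mathbb R^K$ with*
$$d(x,y)^\alpha\le|F(x)-F(y)|\le Ck^{Ck/K}k^\alpha(1-\alpha)^{-1/2}\,d(x,y)^\alpha .$$

The usual compactness argument extends this to infinite doubling spaces.

We add one group of scales at a time, in directions orthogonal to the difference quotients of the current map. The *squared* Lipschitz constants then add. This principle is also behind [18, 19, 21]. The difficulty is that the difference quotients eventually fill the target space.

To make room, we apply a proximal step for a convex function whose Hessian is bounded below in all but $O(k)$ directions at the data (Lemmas 9 and 11). We allow the new summand a larger amplitude where the difference quotients are far from every low-dimensional subspace. An energy defined through Gram determinants (Lemma 10) shows that these increases are bounded in mean square by an absolute constant.

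*Proof of Theorem 1.* Take $F$ from Proposition 4. Choose $L$ so large that the numbers $v_i(x)=\sqrt K F_i(x)+iL$ increase with $i$ for every $x\in\mathcal X_n$. Use all of $\mathcal X_n$ as landmarks, let $\delta$ be their minimum distance, and put
$$w=0,\qquad\sigma_i=0,\qquad m_i(u)=\sum_{l=1}^nv_i(x_l)\operatorname{ReLU}(1-u_l/\delta).$$
On $\mathcal X_n$ we have $T(x)=\frac1K\sum_i\delta_{v_i(x)}$. The monotone coupling is optimal on the line, so $\mathcal W_2(T(x),T(y))=|F(x)-F(y)|$. Each $m_i$ has at most $3n$ parameters. ∎

The lower bound combines two statements proved in Appendix B. Call a metric space *rectifiably connected* if any two of its points are joined by a curve of finite length.

**Proposition 5 (From Mixtures to Euclidean Space).** *Let $\frac12<\alpha<1$, $K\in\mathbb N$ and $D\ge1$. Let $Y_0$ be a finite subset of a rectifiably connected space $Y$. There is a finite space $X$ with $\operatorname{dbl}(X)\le\operatorname{dbl}(Y)^2$ and the following property. If $X$ has an $\alpha$-bi-Hölder embedding with distortion $D$ into the mixtures with at most $K$ components, then $Y_0$ has one with distortion $12D$ into $\mathbb R^{2K}$.*

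**Proposition 6 (An Obstruction in Hilbert Space).** *For every sufficiently large integer $q$ and every $\frac12<\alpha<1$, there are a rectifiably connected space $Y$ with $\operatorname{dbl}(Y)\le2^{Cq}$ and a finite $Y_0\subseteq Y$ whose $\alpha$-bi-Hölder embeddings into Hilbert space all have distortion at least $cq^\alpha/\sqrt{1-\alpha}$.*

*Proof of Theorem 3.* For the first assertion, combine the two propositions with $q$ a small constant multiple of $k$.

For the second, apply Proposition 5 to $Y=[0,1]^q$ with the $\ell_\infty$ metric, taking for $Y_0$ the grid of mesh $1/L$. By comparing volumes, an embedding of $Y_0$ into $\mathbb R^{2K}$ with distortion $12D$ forces $L^q\le(CDL^\alpha)^{2K}$. If $2K\le q$, this fails for large $L$. ∎

## 6 Limitations and Possible Improvements

The number of components needed for optimal distortion lies between $ck$ and $Ck\log k$. We do not close this gap, so the conjecture of Naor and Ren is not fully settled here. The factor $k^{Ck/K}$ arises only from the random projection in Lemma 8.

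Theorem 3 does not cover mixtures whose number of components grows with $n$. Theorem 1 is an existence result for the given dataset, and makes no claim about training or about unseen points.

## Appendix A Proof of the Embedding Theorem

Fix $X$, $k$ and $\alpha=1-\varepsilon$ as in Proposition 4. We work in $\mathbb R^N$ with $N\ge C_0k$, where $C_0$ is a large absolute constant. In particular, a numerical constant can be absorbed into a factor of $N$. We write $\preceq$ for the semidefinite order and $\lambda_i$ for the $i$th largest eigenvalue.

### A.1 Embedding One Group of Scales

The first lemma is a standard device from Lipschitz extension theory; compare [6].

**Lemma 7 (Partitions of Unity).** *Let $Z$ be an $r$-net. There are unit vectors $\psi^r(x)\in\mathbb R^Z$, supported on $\{z:d(x,z)<2r\}$, with*
$$|\psi^r(x)-\psi^r(y)|\le12k\,d(x,y)/r .$$
*Hence $\chi_z=(\psi^r_z)^2$ satisfies $\sum_z\chi_z=1$ and $\sum_z|\chi_z(x)-\chi_z(y)|\le24k\,d(x,y)/r$.*

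*Proof.* Let $t_z(x)=(2-d(x,z)/r)_+$ and $\Psi(x)=(t_z(x)^k)_z$. Then $|\Psi(x)|\ge1$, and at most $16^k$ coordinates are nonzero by (1). Hölder's inequality gives $\sum_zt_z(x)^{2k-2}\le16|\Psi(x)|^2$. By the mean value theorem,
$$|\Psi(x)-\Psi(y)|\le\sqrt{32}\,k\,\frac{d(x,y)}r\max\{|\Psi(x)|,|\Psi(y)|\}.$$
Take $\psi^r=\Psi/|\Psi|$. The bound for $\chi$ follows from Cauchy–Schwarz. ∎

For $r>0$ let $\mathcal T(r)=\{2^{-i}r:i\in\mathbb N,\ 4\le2^i\le16N\}$, and define
$$\omega_r(s)^2=\sum_{t\in\mathcal T(r)}t^{2\alpha}\min\{2,12ks/t\}^2,\qquad M(r)^2=144k^2\sum_{t\in\mathcal T(r)}t^{-2\varepsilon}.$$
Then $\omega_r(s)\le M(r)s$ and $M(r)=M(1)r^{-\varepsilon}$, with $1\le M(1)\le N^2$. The terms of $\omega_r(s)^2$ are $O((ks)^{2\alpha})$ and decay geometrically on both sides of $t=ks$. Therefore
$$\omega_r(s)^2\le C(ks)^{2\alpha}\min\{\log N,1/\varepsilon\}. \tag{2}$$

The next lemma combines random projection, the Lovász local lemma and Kirszbraun's theorem, following ideas in [1, 4, 8, 9, 16].

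**Lemma 8 (One Group of Scales).** *There is $\kappa$ with $1\le\kappa\le\min\{N,CN^{Ck/N}\}$ such that the following holds. Let $r>0$. For $u\in X$, let $Q(u)$ be an $N\times N$ matrix of norm at most $1$ with at least $N/2$ singular values $\ge\frac14$. Then there is $g:X\to\mathbb R^N$ such that:*

- *$|g(x)|\le\kappa r^\alpha$ and $|g(x)-g(y)|\le\kappa\,\omega_r(d(x,y))$ for all $x,y$;*
- *if $r/N<d(x,y)\le r$, then $|Q(u)(g(x)-g(y))|\ge d(x,y)^\alpha$ for some $u\in B(x,r)$.*

*Proof.* Let $\phi=\bigoplus_{t\in\mathcal T(r)}t^\alpha\psi^t$. Then $|\phi|\le r^\alpha$ and $|\phi(x)-\phi(y)|\le\omega_r(d(x,y))$. If $s=d(u,v)\in(r/(2N),2r]$, some $t\in\mathcal T(r)$ lies in $[s/8,s/4]$. For this $t$ we have $\psi^t(u)\perp\psi^t(v)$, so $|\phi(u)-\phi(v)|\ge s^\alpha/6$.

Let $G$ have $N$ rows and independent centered Gaussian entries of variance $1/N$. Let $Z$ be an $N^{-7}r$-net. For $u,v\in Z$ with $d(u,v)\le2r$, put $\xi=\phi(u)-\phi(v)$ and consider the event that one of
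$$|G\phi(u)|\le\sigma|\phi(u)|,\qquad|G\xi|\le\sigma|\xi|,\qquad|Q(u)G\xi|\ge|\xi|/\sigma$$
fails. The Gaussian tail and small-ball estimates bound its probability by $(C/\sigma)^{N/2}$. It involves only columns indexed by points of $B(u,3r)$. By (1), it shares columns with at most $(64N^7)^{2k}\le N^{16k}$ events. The local lemma therefore gives a matrix $G$ avoiding all the events, with $\sigma=CN^{32k/N}$.

Since $\phi(u)\perp\phi(v)$ when $d(u,v)>2r$, this $G$ is $2\sigma$-Lipschitz on $\phi(Z)\cup\{0\}$. Extend its restriction to that set by Kirszbraun's theorem, and let $g_0$ be the extension composed with $\phi$.

If $r/N<d(x,y)\le r$, choose nearest net points $u,v$ to $x,y$. Then
$$|Q(u)(g_0(x)-g_0(y))|\ge\frac{d(x,y)^\alpha}{12\sigma}-4\sigma N^{-5}r^\alpha\ge\frac{d(x,y)^\alpha}{24\sigma},$$
because $48\sigma^2\le N$ for large $C_0$. Take $g=24\sigma g_0$ and $\kappa=48\sigma^2$. ∎

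### A.2 A Convex Function Adapted to a Finite Set

The weights in the next proof are those of Sinkhorn scaling [20].

**Lemma 9 (Large Hessians).** *For $y_1,\dots,y_m\in\mathbb R^N$ there is a smooth $h:\mathbb R^N\to\mathbb R$ such that $|\nabla h|\le1$, $0\preceq\nabla^2h\preceq I$, and $\nabla^2h$ is $2$-Lipschitz in operator norm. Each $\nabla^2h(y_l)$ has at most $\log_N(2m)$ eigenvalues $\le N^{-6}$. Moreover, $\nabla h(y)$ is jointly continuous in $(y,y_1,\dots,y_m)$.*

*Proof.* Let $d\zeta$ be the uniform probability measure on the unit ball, and let $U_w(\zeta)=\sum_le^{w_l+\langle y_l,\zeta\rangle}$. On the hyperplane $\sum_lw_l=0$, the function $\int\log U_w\,d\zeta$ is strictly convex and is at least $\max_lw_l-\max_l|y_l|$. It therefore has a unique minimizer $w$, which depends continuously on the $y_l$. The first-order conditions read
$$\int e^{w_l+\langle y_l,\zeta\rangle}U_w(\zeta)^{-1}d\zeta=1/m .$$

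Put $h(y)=\log\int e^{\langle y,\zeta\rangle}U_w(\zeta)^{-1}d\zeta$. Its first three derivatives are the mean, covariance and third central moment of the probability measure $\pi_y\propto e^{\langle y,\zeta\rangle}U_w^{-1}d\zeta$. This gives the derivative bounds. By the first-order conditions, $\pi_{y_l}\le m\,d\zeta$.

Suppose that the covariance of $\pi_{y_l}$ has $s\ge1$ eigenvalues $\le N^{-6}$. By Markov's inequality, its projection on the corresponding subspace gives mass at least $\frac12$ to a ball of radius $\sqrt{2N}N^{-3}$. The volumes $v_j$ of Euclidean unit balls satisfy $v_j\ge2v_{j-1}/j$. So the projection of $d\zeta$ has density at most $v_{N-s}/v_N\le(N/2)^s$, and
$$\tfrac12\le m\,(N/2)^s\big(2\sqrt{2N}N^{-3}\big)^s\le mN^{-s}.\qquad∎$$

### A.3 An Energy for Sets of Vectors

Let $\mathcal A\subset\mathbb R^N$ be finite and nonempty. Put $\|\mathcal A\|=\max_{v\in\mathcal A}|v|$. Let $w_i(\mathcal A)$ be the least $w$ such that $\mathcal A$ lies within distance $w$ of a linear subspace of dimension at most $i$. Let $D_i(\mathcal A)$ be the largest Gram determinant of $i$ vectors from $\mathcal A$, with $D_0=1$. The function
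$$L_{\mathcal A}(\tau)=\max_{0\le i\le N}\log\big(D_i(\mathcal A)/\tau^i\big)$$
is convex and piecewise linear in $\log\tau$, has integer slopes, and vanishes for large $\tau$. Hence $L_{\mathcal A}(\tau)=\sum_{i=1}^N\log^+(\mu_i/\tau)$ for some $\mu_1\ge\dots\ge\mu_N\ge\mu_{N+1}=0$. Define the *energy*
$$\mathcal E(\mathcal A)=\int_0^\infty L_{\mathcal A}(\tau)\,d\tau=\sum_i\mu_i .$$

Call $l$ a *break* if $\mu_l>\mu_{l+1}$. We always have $D_i\le\mu_1\cdots\mu_i$. At a break $l$ equality holds, and $L_{\mathcal A}(\tau)=\log(D_l/\tau^l)$ on $(\mu_{l+1},\mu_l)$. A *maximal $l$-tuple* is an $N\times l$ matrix with columns in $\mathcal A$ that attains $D_l$. Primed quantities below refer to a second set $\mathcal A'$.

**Lemma 10 (Properties of the Energy).**

*(a) Let $l$ be a break, $V$ a maximal $l$-tuple, and $P$ the orthogonal projection on its range. Then $VV^\top\succeq(\mu_l/N)P$.*

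*(b) For $0\le i<N$ there is a matrix $V$ with at most $i$ columns, all in $\mathcal A$, such that every $v\in\mathcal A$ equals $V\gamma+v^\perp$ with $|\gamma|\le\sqrt N$ and $|v^\perp|^2\le\mu_{i+1}$. Moreover, $w_i^2\le\mu_{i+1}\le N^2w_i^2$.*

*(c) If a map $\mathcal A'\to\mathcal A$ changes all inner products by at most $\beta>0$, then $\mathcal E(\mathcal A')\le\mathcal E(\mathcal A)+4N^4\beta$.*

*(d) Suppose $D_i'\le D_i$ for all $i$, and let $\Delta=\mathcal E(\mathcal A)-\mathcal E(\mathcal A')$. Then $\Delta\ge0$, and $\Delta\ge(\mu'_l-\mu'_{l+1})\log(D_l/D_l')$ at every break $l$ of $\mathcal A'$. If $\Delta<\mu_i/6$, then $\mu_i'\ge\mu_i/4$.*

*Proof.* (a) By the cofactor formula, the diagonal entries of $(V^\top V)^{-1}$ are at most $D_{l-1}/D_l\le1/\mu_l$. Its norm is therefore at most $N/\mu_l$.

(b) Let $l\le i$ be the largest break, or $0$ if there is none, so that $\mu_{l+1}=\mu_{i+1}$. Take a maximal $l$-tuple $V$ and decompose $v$ orthogonally. Replacing a column of $V$ by $v$ shows that $\|\gamma\|_\infty\le1$. Appending $v$ shows that $|v^\perp|^2\le D_{l+1}/D_l\le\mu_{l+1}$.

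For the last inequality, assume $\mu_{i+1}>0$ and take the break $l>i$ with $\mu_l=\mu_{i+1}$. A maximal $l$-tuple is within $\sqrt Nw_i$ of a matrix of rank at most $i$. Thus (a) gives $\mu_l/N\le Nw_i^2$.

(c) Discard from $L_{\mathcal A'}$ the terms with $\mu_i'<2N^2\beta$. This lowers its integral by at most $2N^3\beta$. The support of the remaining function splits into at most $N$ intervals. On each, the function equals $\log(D_l'/\tau^l)$ for a break $l$ with $\mu_l'\ge2N^2\beta$, and the interval has length at most $\mu_l'$.

The Gram matrix of a maximal $l$-tuple is at least $(\mu'_l/N)I$, and the map changes it by at most $N\beta$ in norm. Hence
$$\log(D_l/D_l')\ge N\log(1-N^2\beta/\mu_l')\ge-2N^3\beta/\mu_l' .$$
Now integrate over the intervals.

(d) The function $L_{\mathcal A}-L_{\mathcal A'}$ is nonnegative, and is at least $\log(D_l/D_l')$ on $(\mu'_{l+1},\mu'_l)$. On $(\mu_i',\mu_i)$ its slope in $\log\tau$ is at most $-1$, so there it is at least $\log(\mu_i/\tau)$. If $\mu_i'<\mu_i/4$, integration over $(\mu_i/4,\mu_i/2)$ gives $\Delta\ge\mu_i/6$. ∎

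### A.4 The Key Lemma

For $F:X\to\mathbb R^N$, define its local set of difference quotients by
$$\partial F(x,r)=\{0\}\cup\Big\{\frac{F(u)-F(v)}{d(u,v)}:u\ne v\in B(x,r)\Big\}.$$
Fix $p=500k$. The next lemma flattens these sets. Bate [5] gives qualitative results in a related spirit, which collapse directions by perturbing a Lipschitz map.

**Lemma 11 (Flattening).** *Let $F:X\to\mathbb R^N$, $R>0$ and $a:X\to(0,\infty)$ satisfy*
$$a(x)\ge\Big(1-\frac{8d(x,y)}{NR}\Big)a(y),\qquad w_p(\partial F(x,3R))\le a(x)\qquad(x,y\in X). \tag{3}$$
*Then there is $F':X\to\mathbb R^N$ such that:*

*(i) $|F'(x)-F(x)|\le2N^{-90}a(x)R$ and $|F'(x)-F'(y)|\le|F(x)-F(y)|+N^{-89}(\max a)\,d(x,y)$.*

*For each $x$, with $a=a(x)$, $\mathcal A=\partial F(x,2NR)$ and $\mathcal A'=\partial F'(x,N^{-240}R)$:*

*(ii) $\|\mathcal A'\|^2\le\|\mathcal A\|^2+N^{-37}a^2$, $\;w_p(\mathcal A')\le\frac32a$, and $w_{4p}(\mathcal A')\le N^{-22}a$;*

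*(iii) $\mathcal E(\mathcal A')\le\mathcal E(\mathcal A)+N^{-32}a^2-N^{-21}a^2\,\mathbf 1_{\{w_p(\mathcal A)\ge a\}}$.*

*Proof.* Put $\Lambda=N^{30}$, $\rho=N^{-120}$ and $\Gamma=N^{17}$. By (3), values of $a$ at distance at most $3R$ differ by a factor of at most $2$.

**Step 1: Constructing $F'$.** Take the partition of unity $(\chi_z)$ of an $R$-net. Let $V_z$ be given by Lemma 10(b) for $\partial F(z,3R)$ and $i=p$, and put
$$S_z=\big(I+a(z)^{-2}V_zV_z^\top\big)^{-1/2}.$$
Then $0\prec S_z\preceq I$, and $S_z$ is the identity on a subspace of codimension at most $p$. Since $\|S_zV_z\|\le a(z)$,
$$|S_z\xi|\le2Na(z)\qquad(\xi\in\partial F(z,3R)). \tag{4}$$

Fix a $\rho^2R$-net $Z'$. Given $G:X\to\mathbb R^N$, let $h_z$ be the function of Lemma 9 for the points $S_zG(u)/(a(z)\rho R)$ with $u\in Z'\cap B(z,3R)$. Set
$$g_z(y)=a(z)\rho R\;S_z\nabla h_z\Big(\frac{S_zy}{a(z)\rho R}\Big).$$
The map $G\mapsto F-\Lambda\sum_z\chi_z\,g_z(G)$ is continuous. It sends the compact convex set $\{G:|G-F|\le2\Lambda\rho Ra\}$ into itself. By Brouwer's theorem it has a fixed point $F'$. From now on, $h_z$ and $g_z$ are those associated with $F'$.

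For $u\ne v$, let $\xi$ and $\xi'$ be the difference quotients of $F$ and $F'$. Subtracting the fixed-point equations gives
$$(I+\bar H)\xi'=\xi-e, \tag{5}$$
where
$$\bar H=\Lambda\sum_z\chi_z(u)S_z\bar A_zS_z,\qquad e=\Lambda\sum_z\frac{\chi_z(u)-\chi_z(v)}{d(u,v)}\,g_z(F'(v)).$$
Here $\bar A_z$ is the average of $\nabla^2h_z$ over the segment joining the arguments corresponding to $F'(u)$ and $F'(v)$. We have $\bar H\succeq0$ and $|e|\le24k\Lambda\rho\max a$. This proves (i).

**Step 2: Linearizing near a point.** Fix $x$, and put $B=B(x,\rho^2R)$ and $\mathcal A_1=\partial F(x,\rho^2R)$. Consider only those $z$ for which $\chi_z$ does not vanish identically on $B$. They satisfy $B\subseteq B(z,3R)\subseteq B(x,2NR)$. Let $\mathcal C$ be the convex hull of the vectors $S_zy$ with $|y|\le1$ and such $z$.

Let $u,v\in B$. Then $e\in48k\Lambda\rho a\,\mathcal C$. Using $t^2/(1+t)^2\le t$ and (4), we get
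$$|(I+\bar H)^{-1}\xi-\xi|\le\langle\bar H\xi,\xi\rangle^{1/2}\le4N\sqrt\Lambda\,a. \tag{6}$$
Together with (4) and (5), this gives $|S_z\xi'|\le\Gamma a$.

Let $A_z$ be the value of $\nabla^2h_z$ at $S_zF'(x)/(a(z)\rho R)$. By the last bound, the arguments corresponding to points of $B$ lie within $2\Gamma\rho$ of this one. Hence $\|\bar A_z-A_z\|\le4\Gamma\rho$. Define
$$H=\Lambda\sum_z\chi_z(x)S_zA_zS_z,\qquad J=(I+H)^{-1}.$$
Then $(\bar H-H)\xi'\in\Lambda(4\Gamma\rho+24k\rho^2)\Gamma a\,\mathcal C$, so (5) becomes
$$\xi'=J\xi+Je',\qquad e'\in N^{-55}a\,\mathcal C. \tag{7}$$
The matrix $J$ is the same for all pairs in $B$.

Estimate (6) also holds with $H$ in place of $\bar H$, and $|J^2\eta-\eta|\le2|J\eta-\eta|$. Therefore
$$|S_zJ\eta|\le\Gamma a,\qquad|S_zJ^2\eta|\le\Gamma a\qquad(\eta\in\mathcal A_1). \tag{8}$$
In particular, $|\langle Je',J\eta\rangle|\le N^{-55}\Gamma a^2$. Put $\mathcal A^*=J\mathcal A_1$. We conclude that the map $\mathcal A'\to\mathcal A^*$ sending $\xi'$ to $J\xi$, for a choice of representing pair, changes inner products by at most $N^{-37}a^2$. It moves vectors by at most $N^{-55}a$. Since $J$ is a contraction, the first two assertions of (ii) follow.

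**Step 3: Reducing the rank.** The ball $B$ contains a point of $Z'$. By (1), each $h_z$ was built from at most $(24N^{240})^k$ points. Lemma 9 and Step 2 therefore give $A_z\succeq N^{-7}\Pi_z$, where $\Pi_z$ is an orthogonal projection of corank at most $250k=p/2$. Thus
$$H\succeq N^{23}\sum_z\chi_z(x)S_z\Pi_zS_z. \tag{9}$$

The positive semidefinite matrix $S_z\Pi_zS_z$ fixes every vector in a subspace of codimension at most $3p/2$. It therefore dominates the projection on that subspace. By taking traces, an average of such projections has at most $3p$ eigenvalues below $\frac12$. So all but $3p$ eigenvalues of $J$ are at most $2N^{-23}$. As $w_p(\mathcal A_1)\le a$, we obtain $w_{4p}(\mathcal A^*)\le2N^{-23}a$. With (7), this completes (ii).

**Step 4: Dissipating energy.** We have $D_i(\mathcal A^*)\le D_i(\mathcal A)$ for all $i$, so $\Delta=\mathcal E(\mathcal A)-\mathcal E(\mathcal A^*)\ge0$. By Step 2 and Lemma 10(c), it remains to rule out the case
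$$w_p(\mathcal A)\ge a,\qquad\Delta<N^{-21}a^2 .$$
Assume this case holds, and let $\mu_i$ and $\mu_i^*$ belong to $\mathcal A$ and $\mathcal A^*$. By Lemma 10(b) and (d),
$$\mu_i^*\ge\mu_i/4\ge a^2/4\qquad(i\le p).$$

For each $i\le p$, choose a break $l\ge i$ of $\mathcal A^*$ with $\mu_l^*-\mu_{l+1}^*\ge\mu_i^*/N$. Let $U_i$ be a maximal $l$-tuple of $\mathcal A^*$, and let $P_i$ project on its range. The columns of $(I+H)U_i$ lie in $\mathcal A$. So $D_l(\mathcal A)/D_l(\mathcal A^*)$ is at least the determinant of the compression of $(I+H)^2$ to that range, which is at least $1+\operatorname{tr}(P_iH)$. Lemma 10(d) gives
$$\log(1+\operatorname{tr}(P_iH))\le N\Delta/\mu_i^*\le1 .$$
It follows that $\mu_i^*\operatorname{tr}(P_iH)\le2N\Delta$. Hence $\Theta=\sum_{i\le p}\mu_i^*P_i$ satisfies
$$\operatorname{tr}(\Theta H)\le2N^2\Delta<2N^{-19}a^2. \tag{10}$$

We now bound this trace from below. Fix $z$ with $\chi_z(x)>0$, and put $\nu_i=\lambda_i(S_z\Theta S_z)$. Lemma 10(a) gives $\mu_i^*P_i\preceq N^2U_iU_i^\top$, so (8) yields $\nu_1\le N^4\Gamma^2a^2$.

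Next, $\lambda_i(\Theta)\ge\mu_i^*$ for $i\le p$, because $P_i$ has rank at least $i$. The columns of $V_z$ lie in $\mathcal A$, so $\lambda_i(V_zV_z^\top)\le Nw_{i-1}(\mathcal A)^2\le N\mu_i$. Thus, for $i\le p$,
$$\lambda_i(S_z^{-2})\le1+4N\mu_i/a^2\le20N\mu_i^*/a^2 .$$
The product of the $p$ largest singular values is submultiplicative. Applying this to $\Theta=S_z^{-1}(S_z\Theta S_z)S_z^{-1}$ gives
$$\Big(\frac{a^2}{20N}\Big)^p\le\nu_1\cdots\nu_p\le(\nu_1\nu_{p/2+1})^{p/2}.$$
Hence $\nu_{p/2+1}\ge N^{-41}a^2$. Since $\Pi_z$ has corank at most $p/2$, we have $\operatorname{tr}(\Pi_zS_z\Theta S_z)\ge\nu_{p/2+1}$. Now (9) gives $\operatorname{tr}(\Theta H)\ge N^{-18}a^2$, contradicting (10). ∎

### A.5 Proof of Proposition 4

Fix $r_0\ge\operatorname{diam}X$. Put $r_j=N^{-260j}r_0$ if $\varepsilon\le1/260$, and $r_j=N^{-2000j}r_0$ otherwise. Writing $d=d(x,y)$, we construct $F:X\to\mathbb R^N$ with
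$$\begin{aligned}|F(x)-F(y)|&\le C\kappa\,\varepsilon^{-1/2}(kd)^\alpha&&\text{for all }x,y,\\ |F(x)-F(y)|&\ge d^\alpha/2&&\text{if }r_j/N<d\le r_j\text{ for some }j\ge0 .\end{aligned} \tag{11}$$

This suffices. Take $N=\lfloor K/2000\rfloor$, concatenate the maps for $r_0=N^i\operatorname{diam}X$ with $0\le i<2000$, and multiply by $2$. Every distance is covered by one of these maps. Also $\kappa\le CK^{Ck/K}\le C'k^{Ck/K}$, because $(K/k)^{k/K}$ is bounded.

**The case $\varepsilon>1/260$.** Let $g_j$ be given by Lemma 8 with $r=r_j$ and $Q=I$, and put $F=\sum_jg_j$. Summing over $t\in\bigcup_j\mathcal T(r_j)$ gives
$$|F(x)-F(y)|\le\kappa\sum_tt^\alpha\min\{2,12kd/t\}\le C\kappa(kd)^\alpha .$$
If $r_j/N<d\le r_j$, then $g_j$ contributes at least $d^\alpha\ge r_j^\alpha/N$. The other terms contribute at most
$$\kappa\sum_{i<j}M(r_i)r_j+2\kappa\sum_{i>j}r_i^\alpha\le N^{-3}r_j^\alpha .$$
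This proves (11) in this case. From now on, $\varepsilon\le1/260$.

**Step 1: The iteration.** Put $R_j=N^{250}r_j$ and $m_j=N^{15}\kappa M(r_j)$. Start with $F_0=0$ and $a_{-1}=0$. We write $\mathcal A_j(x)=\partial F_j(x,2NR_j)$ and maintain
$$w_p(\mathcal A_j(x))\le2a_{j-1}(x). \tag{12}$$
Given $F_j$, define
$$\tilde a_j(x)=\max_y\,w_p(\partial F_j(y,3R_j))\Big(1-\frac{d(x,y)}{NR_j}\Big)_+,\qquad a_j=\max\{m_j,\ a_{j-1}/2,\ \tilde a_j\}.$$
Note that $\tilde a_j(x)\le w_p(\mathcal A_j(x))$. Since $m_j\le Nm_{j-1}$, it follows that $a_j\le Na_{j-1}$ for $j\ge1$.

We check (3) for $F_j$, $R_j$ and $a_j$. Its second part is immediate. Its first part is clear if $a_j(y)=m_j$, and follows by induction if $a_j(y)=a_{j-1}(y)/2$. Otherwise the maximum defining $\tilde a_j(y)$ is attained at some $y_*$ with $d(y,y_*)<NR_j$. Then
$$w_p(\partial F_j(y_*,3R_j))\le2a_{j-1}(y_*)\le4a_{j-1}(y)\le8a_j(y),$$
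and using $y_*$ in the definition of $\tilde a_j(x)$ proves the claim.

Let $F_j'$ be given by Lemma 11. Take the partition of unity $(\chi_z)$ of an $N^{-241}R_j$-net. By Lemma 11(ii), there are orthogonal projections $P_z$ of corank at most $4p$ with $|P_z\xi'|\le N^{-22}a_j(z)$ for $\xi'\in\partial F_j'(z,N^{-240}R_j)$. Consequently, whenever $\chi_z$ does not vanish identically on $B(x,2r_j)$,
$$|P_z\xi'|\le2N^{-22}a_j(x)\qquad(\xi'\in\partial F_j'(x,2r_j)). \tag{13}$$

Put $P=\sum_z\chi_zP_z$. As $\operatorname{tr}(I-P)\le4p$, at most $8p\le N/2$ eigenvalues of $P$ are below $\frac12$. So Lemma 8 applies with $r=r_j$ and $Q=P^2$; let $g_j$ be the resulting map. Define
$$b_j=a_j/m_j\ge1,\qquad f_j=b_jPg_j,\qquad F_{j+1}=F_j'+f_j .$$
By (3) and Lemma 7,
$$\sum_z|(b_j\chi_z)(u)-(b_j\chi_z)(v)|\le N^{-8}\max\{b_j(u),b_j(v)\}\,\frac{d(u,v)}{r_j}. \tag{14}$$

It follows that every element of $\partial f_j(x,2r_j)$ has the form $\sum_zP_zy_z$, where the sum is over the $z$ in (13) and
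$$\sum_z|y_z|\le3b_j(x)\kappa M(r_j)=3N^{-15}a_j(x).$$
By (13), adding $f_j$ changes inner products between difference quotients on $B(x,2r_j)$ by at most $10N^{-30}a_j(x)^2$. Since $2NR_{j+1}\le2r_j$, Lemmas 10(c) and 11 now give (12) for $j+1$. They also give, at every point,
$$\|\mathcal A_{j+1}\|^2\le\|\mathcal A_j\|^2+11N^{-30}a_j^2, \tag{15}$$
$$\mathcal E(\mathcal A_{j+1})\le\mathcal E(\mathcal A_j)+N^{-25}a_j^2-N^{-21}a_j^2\,\mathbf 1_{\{w_p(\mathcal A_j)\ge a_j\}}, \tag{16}$$
$$|F_{j+1}-F_j|\le N^{-89}a_jR_j. \tag{17}$$
By (17) and $a_{j+1}\le Na_j$, the limit $F=\lim_jF_j$ exists.

**Step 2: The amplitudes are bounded in mean square.** Fix $x$ and $l$, and let $\Sigma=\sum_{j\le l}a_j(x)^2$. The energy starts at $0$ and remains nonnegative. By (16), the indices with $w_p(\mathcal A_j(x))\ge a_j(x)$ therefore contribute at most $N^{-4}\Sigma$ to $\Sigma$.

At every other index $a_j(x)>\tilde a_j(x)$, so $a_j(x)^2\le m_j^2+a_{j-1}(x)^2/4$. Hence $\Sigma\le N^{-4}\Sigma+\sum_{j\le l}m_j^2+\Sigma/4$, which gives
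$$\sum_{j\le l}a_j(x)^2\le2\sum_{j\le l}m_j^2. \tag{18}$$
In particular, $b_j\le b_*$ for all $j$, where
$$b_*^2=\frac2{1-N^{-520\varepsilon}}\le C\Big(1+\frac1{\varepsilon\log N}\Big)\le\frac{C'}\varepsilon. \tag{19}$$
As $N^{250\varepsilon}\le N$, we also have $a_j\le N^{18}\kappa b_*R_j^{-\varepsilon}$.

**Step 3: The upper bound.** Given $x\ne y$, let $l$ be the largest index with $d\le2NR_l$. The scales in $\bigcup_{j<l}\mathcal T(r_j)$ are at least $kd$, and any two differ by a factor of at least $2$. By (15) and (18),
$$|F_l(x)-F_l(y)|^2\le22\kappa^2d^2\sum_{j<l}M(r_j)^2\le C\kappa^2(kd)^{2\alpha}/\varepsilon .$$

By Lemma 11(i), passing from $F_l$ to $F_l'$ increases the distance by at most $N^{-71}\kappa b_*R_l^{-\varepsilon}d\le\kappa b_*d^\alpha$. By (14),
$$|f_l(x)-f_l(y)|\le\kappa b_*\,\omega_{r_l}(d)+2\kappa b_*r_l^\alpha\min\{1,d/r_l\}.$$
By (2) and (19), this is at most $C\kappa\varepsilon^{-1/2}(kd)^\alpha$. Finally, $R_{l+1}<d$, so (17) shows that all later steps together contribute at most $\kappa b_*d^\alpha$. This proves the upper bound in (11).

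**Step 4: The lower bound.** Let $r_j/N<d\le r_j$, and take $u\in B(x,r_j)$ from Lemma 8. Put $b=b_j(u)$, so that $a_j(u)\le N^{18}br_j^{-\varepsilon}$. The vector $P(u)(F(x)-F(y))$ is the sum of
$$b\,P(u)^2(g_j(x)-g_j(y)),$$
which has norm at least $bd^\alpha$, and three errors:

- The contribution of $F_j'$ is at most $2N^{-22}a_j(u)r_j\le2N^{-4}br_j^\alpha$, by (13) at $u$.
- Replacing $b_jP$ at $x$ and $y$ by its value at $u$ costs at most $6N^{-8}b\kappa r_j^\alpha$, by (14).
- The later steps contribute at most $N^{-90}a_j(u)r_j$, by (17).

The errors total at most $N^{-3}br_j^\alpha\le bd^\alpha/2$. Since $\|P(u)\|\le1$ and $b\ge1$, this completes (11). ∎

## Appendix B Proofs of the Impossibility Results

### B.1 Proof of Proposition 5

Identify mixtures with planar measures as in Section 2.1. Let $e_q(\mu)$ be the $\mathcal W_2$ distance from $\mu$ to the probability measures with at most $q$ atoms, and put $e_0=\infty$. For $q\ge1$, the function $e_q$ is $1$-Lipschitz.

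**Lemma 12 (Local Structure).** *Let $t>0$, and let $\mu$ have at most $q$ atoms, with $e_{q-1}(\mu)\ge100t$. On the set of measures with at most $q$ atoms within distance $t$ of $\mu$, there is a map $E$ into $\mathbb R^{2q}$ such that every sequence $\nu_0,\dots,\nu_L$ in that set satisfies*
$$\tfrac12|E\nu_0-E\nu_L|^2\le\mathcal W_2^2(\nu_0,\nu_L)\le2|E\nu_0-E\nu_L|^2+9q\sum_{j<L}\mathcal W_2^2(\nu_j,\nu_{j+1}).$$

*Proof.* The case $q=1$ is trivial. Otherwise write $\mu=\sum_{i\le q}w_i\delta_{z_i}$ and $\rho_i=\min_{j\ne i}|z_i-z_j|$. Merging $z_i$ into its nearest neighbor shows that $w_i\rho_i^2\ge10^4t^2$. Let $B_i=B(z_i,\rho_i/4)$. For $i\ne j$, distances between points of $B_i$ and $B_j$ lie between $\frac12|z_i-z_j|$ and $\frac32|z_i-z_j|$.

Let $\nu$ be in our set. An optimal coupling from $\mu$ to $\nu$ moves mass at most $16t^2/\rho_i^2\le w_i/100$ out of $B_i$, and at most as much into it. So $\nu$ has exactly one atom $z_i^\nu$ in each $B_i$, of weight $w_i^\nu\in[0.99w_i,1.01w_i]$. Define
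$$E\nu=(\sqrt{w_i}\,z_i^\nu)_{i\le q},\qquad\bar\nu=\sum_iw_i^\nu\delta_{z_i}.$$

An optimal coupling of two such measures $\nu,\nu'$ also moves mass at most $16t^2/\rho_i^2$ out of $B_i$. It therefore sends at least $w_i/2$ from $z_i^\nu$ to $z_i^{\nu'}$. This gives the left inequality.

Using the same coupling matrix for $(\nu,\nu')$ and $(\bar\nu,\bar\nu')$ gives
$$\mathcal W_2^2(\bar\nu,\bar\nu')\le4\mathcal W_2^2(\nu,\nu'),\qquad\mathcal W_2^2(\nu,\nu')\le2|E\nu-E\nu'|^2+\tfrac94\mathcal W_2^2(\bar\nu,\bar\nu').$$
On the $q$ points $z_i$, let $\delta$ be the shortest-path metric with edge costs $|z_i-z_j|^2$. By Cauchy–Schwarz, $\delta(z_i,z_j)\le|z_i-z_j|^2\le q\,\delta(z_i,z_j)$. Transport with cost $\delta$ satisfies the triangle inequality, so
$$\mathcal W_2^2(\bar\nu_0,\bar\nu_L)\le q\sum_{j<L}\mathcal W_2^2(\bar\nu_j,\bar\nu_{j+1}).$$
The right inequality follows. ∎

*Proof of Proposition 5.* **Step 1: The space $X$.** Assume $\#Y_0\ge2$, and rescale so that $Y_0$ is $1$-separated. Because $2\alpha>1$, we can subdivide curves finely enough to obtain a finite $Y_1$, with $Y_0\subseteq Y_1\subseteq Y$, in which any two points of $Y_0$ are joined by a chain satisfying
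$$\sum_jd(y_j,y_{j+1})^{2\alpha}\le(288KD^2)^{-1}.$$

Let $m=K\cdot\#Y_1$. Let $X=Y_1^m$, with metric $\max_j\tau^jd(y_j,y_j')$, where $\tau>0$ is small in terms of $Y_1$ and $D$. On a ball of radius $r$, the coordinates after the first nonconstant one contribute less than $r/4$. Hence $\operatorname{dbl}(X)\le\operatorname{dbl}(Y_1)\le\operatorname{dbl}(Y)^2$.

**Step 2: Choosing a scale.** Let $T$ embed $X$ with scale $s$ and distortion $D$, and put $\eta=\tau^{\alpha/2}$. Call a level $j$ *bad* for $x$ if
$$e_q(T(x))\in(\eta s\tau^{j\alpha},\ \eta^{-1}s\tau^{j\alpha})\quad\text{for some }1\le q<K .$$
These intervals are disjoint, so each $x$ has fewer than $K$ bad levels.

Choose $j$ and all coordinates other than the $j$th uniformly at random. In the resulting copy of $Y_1$, the expected number of points for which $j$ is bad is less than $1$. Fix a copy with no such point. Dilating the plane, we obtain measures $(T_y)_{y\in Y_1}$ with
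$$d(y,y')^\alpha\le\mathcal W_2(T_y,T_{y'})\le D\,d(y,y')^\alpha,\qquad e_q(T_y)\notin(\eta,1/\eta)\ \text{ for all }q.$$

**Step 3: Passing to Euclidean space.** Fix $o\in Y_1$, and let $q\le K$ be minimal with $e_q(T_o)\le\eta$. Then $e_{q-1}(T_o)\ge1/\eta$. For small $\tau$, the Lipschitz property of $e_q$ forces $e_q(T_y)\le\eta$ for every $y$.

Replace each $T_y$ by a measure $\nu_y$ with at most $q$ atoms, within distance $2\eta$. For small $\tau$,
$$\tfrac12d(y,y')^\alpha\le\mathcal W_2(\nu_y,\nu_{y'})\le2D\,d(y,y')^\alpha,$$
and Lemma 12 applies with $\mu=\nu_o$ and $t=2D(\operatorname{diam}Y_1)^\alpha$. For distinct $y,y'\in Y_0$, the chains of Step 1 give
$$|E\nu_y-E\nu_{y'}|^2\le8D^2d(y,y')^{2\alpha},\qquad\tfrac14d(y,y')^{2\alpha}\le2|E\nu_y-E\nu_{y'}|^2+\tfrac18 .$$
Since $d(y,y')\ge1$, the map $y\mapsto E\nu_y$ has distortion at most $12D$. ∎

### B.2 Proof of Proposition 6

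We place an expander at every dyadic scale of a Laakso-type space [12]. Jaffe, Lee and Moharrami [10] used a closely related combination for bi-Lipschitz lower bounds, and our estimate is a Markov convexity argument in the sense of [14]. The method is theirs; we give the version needed here.

**Step 1: The space.** Let $G$ be a connected cubic bipartite Ramanujan graph with $3\cdot2^q$ vertices on each side. Such graphs are obtained from $K_{3,3}$ by repeated $2$-lifts [15]. The diameter of $G$ is $O(q)$. One step of simple random walk from one side to the other has norm at most $\sqrt8/3$ on mean-zero functions.

Put $m=\lceil1/\varepsilon\rceil$. For $0\le l\le m$, let $G_l$ be the metric graph of $G$ with edges of length $2^{l+1}$, and let $\pi_l$ be the distance to its first side. Define, with the maximum metric,
$$Y=\Big\{(t,y_0,\dots,y_m)\in(\mathbb R/2^{m+2}\mathbb Z)\times\prod_lG_l:\ \pi_l(y_l)=\operatorname{dist}(t,\,2^l+2^{l+2}\mathbb Z)\ \text{ for all }l\Big\}.$$
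Thus $y_l$ is a vertex exactly when $t$ is an odd multiple of $2^l$. Within a given edge, $y_l$ is determined by $t$.

A choice of one walk in $G$ for each level defines a $1$-Lipschitz curve $t\mapsto Z_t$ in $Y$. Sufficiently long such curves join any two points. Let $Y_0$ consist of the points with integer $t$.

**Step 2: Doubling.** Consider a ball of radius $R$ whose center has first coordinate $t$. We count the edges it meets at each level.

- Among the levels with $2^l>2R$, at most one has an odd multiple of $2^l$ within distance $R$ of $t$. That level contributes at most three edges. Each of the others contributes one.
- Levels with $\operatorname{diam}G_l\le R/8$ can be ignored.
- The remaining levels satisfy $cR/q\le2^l\le2R$. Level $l$ contributes at most $2^{CR/2^l}$ edges, and the product of these numbers is at most $2^{C'q}$.

Fixing these edges, and fixing the first coordinate in an interval of length $R/8$, determines a set of diameter at most $R/8$. Hence $\operatorname{dbl}(Y)\le2^{Cq}$.

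**Step 3: The lower bound.** Let $f$ map $Y_0$ into Hilbert space, with $d(y,y')^\alpha\le|f(y)-f(y')|\le D\,d(y,y')^\alpha$. Generate $Z_t$ from independent simple random walks, each uniformly distributed on the appropriate side at its vertex times. Let $\mathbb E$ also average over integers $t$ modulo $2^{m+2}$, and put
$$E_j=4^{-j}\,\mathbb E|f(Z_{t+2^j})-f(Z_t)|^2 .$$
Then $E_2\le D^2$. The parallelogram law gives
$$E_j-E_{j+1}=4^{-j-1}\,\mathbb E|f(Z_{t+2^j})-2f(Z_t)+f(Z_{t-2^j})|^2 .$$

Take $j=l+2$. Condition on $t$ and on the walks at all levels other than $l$. Then $f(Z_{t+2^j})=h(y_l)$ for some function $h$, where $y_l$ is uniform on a level set of $\pi_l$. The other two terms depend only on the level-$l$ walk up to time $t$.

That walk traverses a full edge between times $t$ and $t+2^j$. So the conditional expectation of $h(y_l)$ given its past has variance at most $\frac89\operatorname{Var}h$. The mean square of the second difference is therefore at least $\frac19\operatorname{Var}h$.

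Since $G$ is cubic and $q$ is large, two independent copies of $y_l$ are at distance at least $cq2^l$ with probability at least $\frac12$. Hence $\operatorname{Var}h\ge c(q2^l)^{2\alpha}$. Summing over the levels,
$$D^2\ge\sum_{l=0}^m(E_{l+2}-E_{l+3})\ge c\,q^{2\alpha}\sum_{l=0}^m4^{-l\varepsilon}\ge\frac{c'q^{2\alpha}}\varepsilon .\qquad∎$$
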